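# Supervised Exponential Family Principal Component Analysis without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo showed that supervised exponential family PCA is equivalent to a convex program, provided that a matrix formed from the solution of that program has an eigengap. We prove a two-sided bound that holds for all data. Let $\beta$ be the regularization weight and let $\tau$ bound the trace of the Fisher information of one observation. Then the convex value at dimension $d$ is matched by a model of dimension $d+\lceil\tau/(2\beta)\rceil$, and it overstates the best likelihood gain at dimension $d$ by a factor of at most $1+\tau/(2\beta d)$. The constant $1/2$ in this factor is optimal. For the sample-based model with a Gaussian kernel and $\beta\ge1$, one extra dimension suffices, whatever the numbers of samples, features and classes. For bounded kernels and fixed $\beta$, we also give a polynomial-time approximation scheme that uses no extra dimension, and we show that no fully polynomial scheme exists unless P = NP.

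## 1 Introduction

Exponential family PCA [6] reduces the dimension of non-Gaussian data by fitting a low-rank matrix of natural parameters. The fit generally has no closed form, and alternating methods can stop at local optima. Guo and Schuurmans [12] introduced a convex formulation, which Guo [11] extended to labeled data as supervised exponential family PCA (SEPCA). The main theorem of [11] states that the convex program is exact if the $d$th and $(d+1)$th eigenvalues of an optimal residual matrix differ. Otherwise it gives only an upper bound, with no estimate of the error.

Later work has examined this kind of relaxation from several sides. Its primal penalty is the squared spectral $k$-support norm [2, 15]. Grussler, Rantzer and Giselsson [10] prove exactness under a similar gap condition, and otherwise bound the excess rank by the multiplicity of the tie, which can be of the order of the matrix size. Extreme point arguments give excess rank $O(\sqrt m)$ for problems involving $m$ linear measurements [14, 18]. This is vacuous for a likelihood that depends on every entry. For sparse vectors, Askari, d'Aspremont and El Ghaoui [3] and Yi and Li [19] bound the excess support in terms of the rank of the design. Their bounds are the closest in form to ours, and [19] also obtains feasible points by lowering the budget of the relaxation, as we do. On the algorithmic side, Axiotis and Sviridenko [4] compete with rank $d$ using rank $O(d(c+\log(1/\epsilon)))$, where $c$ is the condition number. Lee, Lyu and Yao [13] solve a supervised factorization problem globally when $c<3$ and a low-rank stationary point exists. For weighted least squares, Ban, Woodruff and Zhang [5] show that a ridge penalty lets an effective dimension govern the running time.

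We show that the excess rank in SEPCA is at most an additive constant, determined by the curvature of a single observation. The Hessian of the whole likelihood may have arbitrarily large rank and trace. The proof rounds the convex solution by small plane rotations whose increments have mean zero. It is motivated by pipage rounding [1] and by the repulsion of eigenvalues in Dyson's Brownian motion [7]. The resulting approximation ratio tends to one as $d$ grows. A separate argument for bounded $d$ then gives an approximation scheme for the kernelized model.

Section 2 recalls the model. Section 3 proves the main theorem, and Section 4 gives the algorithms. Section 5 contains lower bounds, and Section 6 concludes.

## 2 Preliminaries

Let $X$ be a $t\times n$ data matrix and $Y$ a $t\times k$ class indicator matrix. Put $T=[X\ Y]$ and $N=n+k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\lambda_j$ for the $j$th largest eigenvalue. All projectors are orthogonal.

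The features follow an exponential family whose log normalization function $A$ is finite on $\mathbb R^n$, and hence smooth and convex. The labels follow a logistic model with bias $b$. For $\theta=(\theta^x,\theta^y)\in\mathbb R^N$, and for a $t\times N$ matrix $\Theta$ with rows $\theta_i$, define

$$\Psi_b(\theta)=A(\theta^x)+\log\sum_{c=1}^k e^{\theta^y_c+b_c},\qquad 
\ell(\Theta,b)=\langle\Theta,T\rangle+\mathbf 1^\top Yb-\sum_i\Psi_b(\theta_i)-\frac\beta2|b|^2,$$

where $\beta>0$. We omit the constant $\sum_i\log P_0(X_{i:})$ contributed by the base measure. SEPCA takes $\Theta=Z[W\ \Omega]$ with $Z^\top Z=I_d$ and penalizes $W$ and $\Omega$. Problem (5) of [11] is therefore

$$\mathrm{opt}(d)=\max_{\operatorname{rank}\Theta\le d,\ b}\ \ell(\Theta,b)-\frac\beta2\|\Theta\|_F^2. \tag{1}$$

The *gain* of a solution is its value minus $\mathrm{opt}(0)=\ell(0,b_0)$, where $b_0$ is the best bias for $\Theta=0$. Gains do not depend on omitted constants.

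For real $s\in(0,t]$, let $\mathcal F_s=\{M:0\preceq M\preceq I_t,\ \operatorname{tr}M=s\}$. With $U=[U^x\ U^y]$ and $D(U)=(T-U)(T-U)^\top$, set

$$\mathrm{rel}(s)=\min_U\max_{M\in\mathcal F_s}\ \sum_i\Psi_0^*(U_{i:})+\frac1{2\beta}\operatorname{tr}(D(U)M)+\frac1{2\beta}\big|(Y-U^y)^\top\mathbf 1\big|^2, \tag{2}$$

where $\Psi_0^*$ is the Fenchel conjugate. At $s=d$ this is the convex program (6) of [11]. The function $\mathrm{rel}$ is nondecreasing, because $D(U)\succeq0$.

Our bounds depend on

$$\tau=\sup_\theta\ \operatorname{tr}\nabla^2\Psi_b(\theta),$$

which is independent of $b$ and which we take to be finite. It is the largest total variance of one observation under the model. The labels contribute less than 1 to it.

## 3 Supervised Exponential Family PCA with Ties

We first treat a general exponential family, and then specialize to the sample-based model that [11] uses for training.

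### 3.1 Two-Sided Bounds for the Convex Formulation

**Theorem 1** *Let $1\le d<t$ be an integer and let $\kappa=1+\tau/(2\beta d)$. For all $X$ and $Y$,*

$$\mathrm{rel}(d/\kappa)\ \le\ \mathrm{opt}(d)\ \le\ \mathrm{rel}(d). \tag{3}$$

*Furthermore:*

*(a)* $\mathrm{rel}(d)\le\mathrm{opt}\big(d+\lceil\tau/(2\beta)\rceil\big)$.

*(b)* $\mathrm{rel}(d)-\mathrm{opt}(0)\le\kappa\,\big(\mathrm{opt}(d)-\mathrm{opt}(0)\big)$.

*(c) If $(U^*,M^*)$ is a saddle point of (2) at $s=d$, and $D=D(U^*)$, then*

$$\mathrm{rel}(d)-\mathrm{opt}(d)\le\frac{\tau\lambda_d(D)}{4\beta^2}\Big(1-\big(\lambda_d(M^*)-\lambda_{d+1}(M^*)\big)^2\Big).$$

If $\lambda_d(D)>\lambda_{d+1}(D)$, then $M^*$ is a projector of rank $d$ and the bound in (c) is zero. This case is the equivalence proved in [11].

The proof uses four lemmas. The first two show that lowering the trace budget creates a surplus in the penalty. The last two show that rounding costs no more than this surplus.

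**Lemma 1** *We have*

$$\mathrm{rel}(s)=\max_{M\in\mathcal F_s}\ \max_{C,b}\ \ell(M^{1/2}C,b)-\frac\beta2\|C\|_F^2. \tag{4}$$

*If $U$ minimizes (2) for a fixed $M$, the inner maximum is attained at $C=M^{1/2}(T-U)/\beta$.*

*Proof:* The objective of (2) is closed and convex in $U$ and affine in $M$, and $\mathcal F_s$ is compact and convex. Sion's minimax theorem thus exchanges the two optimizations. For fixed $M$, apply Fenchel duality, which is valid because $\Psi_0$ is finite everywhere. The computation is that of [11, Lemmas 1 and 2] with $M^{1/2}$ in place of $Z$, and it does not use $Z^\top Z=I$. ∎

The next lemma uses the threshold $\mu$ from the closed form of the $k$-support norm [2].

**Lemma 2** *Let $0<s\le d$ and $M\in\mathcal F_s$. Suppose $\Theta=M^{1/2}C$ has rank greater than $d$, with nonzero singular values $\sigma_j$. Choose $\mu>0$ with $\sum_j\min(1,\sigma_j/\mu)=d$, and put $\omega=\sum_j\sigma_j\max(\sigma_j,\mu)$. Then*

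$$\|C\|_F^2\ge\omega+\mu^2d\,(d/s-1).$$

*Proof:* Take a singular value decomposition $\Theta=\sum_j\sigma_ju_jv_j^\top$. Put $\nu=\mu d/s\ge\mu$ and $S=\sum_j\max(\sigma_j,\nu)u_jv_j^\top$. Since $SS^\top\preceq\nu^2I+\sum_j(\sigma_j^2-\nu^2)_+u_ju_j^\top$, we have

$$\operatorname{tr}(S^\top MS)\le s\nu^2+\sum_j(\sigma_j^2-\nu^2)_+.$$

Expanding $\|C-M^{1/2}S\|_F^2\ge0$ now gives

$$\|C\|_F^2\ge2\langle S,\Theta\rangle-\operatorname{tr}(S^\top MS)\ge H(\nu)-s\nu^2,\qquad H(x)=\sum_j\big(2\sigma_jx+(\sigma_j-x)_+^2\big).$$

Here $H(\mu)=\omega+d\mu^2$, and $H'(x)=2\sum_j\min(\sigma_j,x)\ge2d\mu$ for $x\ge\mu$. Hence

$$H(\nu)-s\nu^2\ge\omega+d\mu^2+2d\mu(\nu-\mu)-s\nu^2=\omega+\mu^2d(d/s-1).\qquad∎$$

For the next two lemmas, fix $\Theta_0$, $b$, $\mu>0$, and matrices $L\in\mathbb R^{t\times r}$ and $R\in\mathbb R^{N\times r}$ with orthonormal columns. For symmetric $r\times r$ matrices $B$, define

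$$F(B)=-\ell(\Theta_0+\mu LBR^\top,b). \tag{5}$$

The key estimate is that the total curvature of $F$ along $pq$ rotation directions is of order $p+q$.

**Lemma 3** *Let $\mathcal I,\mathcal J$ be disjoint index sets of sizes $p,q$. Let $\{o_i:i\in\mathcal I\cup\mathcal J\}$ be orthonormal in $\mathbb R^r$, and put $\Delta_{ij}=o_io_j^\top+o_jo_i^\top$. At every $B$,*

$$\sum_{i\in\mathcal I,\,j\in\mathcal J}\nabla^2F(B)[\Delta_{ij},\Delta_{ij}]\le\mu^2\tau(p+q).$$

*Proof:* The vectors $u_i=Lo_i$ are orthonormal, as are the vectors $v_i=Ro_i$. Row $l$ of $L\Delta_{ij}R^\top$ is $w_{ijl}=u_{il}v_j+u_{jl}v_i$. The sum in question equals $\mu^2\sum_l\operatorname{tr}(H_l\Sigma_l)$, where $H_l\succeq0$ is the Hessian of $\Psi_b$ at row $l$ and $\Sigma_l=\sum_{i,j}w_{ijl}w_{ijl}^\top$.

Put $\alpha_l^2=\sum_{i\in\mathcal I}u_{il}^2$ and $\gamma_l^2=\sum_{j\in\mathcal J}u_{jl}^2$. For a unit vector $z$, put $z_i=v_i^\top z$. The triangle and Cauchy–Schwarz inequalities give

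$$(z^\top\Sigma_lz)^{1/2}=\Big(\sum_{i,j}(u_{il}z_j+u_{jl}z_i)^2\Big)^{1/2}\le\alpha_l|z_{\mathcal J}|+\gamma_l|z_{\mathcal I}|\le(\alpha_l^2+\gamma_l^2)^{1/2}.$$

Thus $\operatorname{tr}(H_l\Sigma_l)\le\tau(\alpha_l^2+\gamma_l^2)$. Summing over $l$ proves the claim, because $\sum_l(\alpha_l^2+\gamma_l^2)=p+q$. ∎

We use this estimate to push the eigenvalues of $B$ to 0 and 1, starting from the innermost ones.

**Lemma 4** *Let $0\preceq B\preceq I_r$ have integer trace $e$ with $1\le e<r$, and put $g_0=\lambda_e(B)-\lambda_{e+1}(B)$. Some projector $P$ of rank $e$ satisfies*

$$F(P)\le F(B)+\tfrac14\mu^2\tau(1-g_0^2).$$

*Proof:* Write $B=O\operatorname{diag}(m_1,\dots,m_r)O^\top$ with $O$ orthogonal and $m_1\ge\dots\ge m_r$. Put $w_*=\sum_{j>e}m_j=\sum_{i\le e}(1-m_i)\le r$. For $w\in[0,w_*]$, define $a(w)\in[m_e,1]$ and $c(w)\in[0,m_{e+1}]$ by

$$\sum_{i\le e}(a-m_i)_+=w=\sum_{j>e}(m_j-c)_+.$$

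Let $\Lambda(w)$ be diagonal, with entries $\max(m_i,a)$ for $i\le e$ and $\min(m_j,c)$ for $j>e$. Its trace is $e$, and $\Lambda(w_*)$ is a projector. The gap $g=a-c$ increases from $g_0$ to 1.

This path has at most $r$ linear pieces. In the interior of one piece, let $\mathcal I=\{i\le e:m_i<a\}$ and $\mathcal J=\{j>e:m_j>c\}$ have sizes $p$ and $q$. The derivative $\Lambda'$ has entries $1/p$ on $\mathcal I$, $-1/q$ on $\mathcal J$, and 0 elsewhere. Also $g'=1/p+1/q\in[4/r,2]$.

Let $\Gamma$ bound the first three derivatives of $F$, with respect to the Frobenius norm, on the compact convex set $\{0\preceq B\preceq I,\ \operatorname{tr}B=e\}$. Fix $\delta\in(0,1]$. First move to $w_0=\min(r\delta,w_*)$ without changing $O$. This changes $F$ by $O(\Gamma r\delta)$. If any path remains, then $g\ge\delta$ along it. Divide $[w_0,w_*]$ into $O(r/\delta)$ intervals of length at most $\delta$, each within one linear piece.

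Consider one interval $[w,w+h]$, with current matrix $O\Lambda(w)O^\top$. Write $g=g(w)$ and $g_+=g(w+h)$, and choose $\phi$ with $\sin^2\phi=h/g_+$. For $i\in\mathcal I$ and $j\in\mathcal J$, rotate the columns $o_i,o_j$ of $O$ through the angle $\pm\phi$, and replace $\Lambda(w)$ by $\Lambda(w+h)$. The matrix changes by exactly

$$\xi_{ij}^\pm=\pm\sqrt{h(g_+-h)}\,\Delta_{ij}+h\big(O\Lambda'O^\top-o_io_i^\top+o_jo_j^\top\big). \tag{6}$$

These $2pq$ increments average to zero, and each has Frobenius norm $O(\sqrt h)$. By Taylor's formula and Lemma 3, the average increase of $F$ is at most

$$\frac{hg_+}{2pq}\,\mu^2\tau(p+q)+O(\Gamma h^{3/2})=\frac{\mu^2\tau}2\,g_+(g_+-g)+O(\Gamma h^{3/2}).$$

Take the best of the $2pq$ moves. Since $g_+-g\le2\delta$, we have $g_+(g_+-g)\le\frac12(g_+^2-g^2)+\delta(g_+-g)$. Summing over the intervals, we reach a projector $P$ with

$$F(P)\le F(B)+\tfrac14\mu^2\tau(1-g_0^2)+O\big(\mu^2\tau\delta+\Gamma r\sqrt\delta\big), \tag{7}$$

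where the implied constant is absolute. Let $\delta\to0$ and use compactness of the set of rank-$e$ projectors. ∎

We can now combine the lemmas.

*Proof of Theorem 1:* If $\operatorname{rank}\Theta\le d$, take $C=\Theta$ in (4) and let $M$ be a rank-$d$ projector with $M\Theta=\Theta$. This shows $\mathrm{opt}(d)\le\mathrm{rel}(d)$.

For the other half of (3), let $(M,C,b)$ be feasible for (4) at $s=d/\kappa$, and put $\Theta=M^{1/2}C$. If $\operatorname{rank}\Theta\le d$, then $(\Theta,b)$ does at least as well in (1), because $\|\Theta\|_F\le\|C\|_F$. Otherwise, take $\mu$ and $\omega$ from Lemma 2 and split the singular value decomposition as

$$\Theta=\Theta_0+\mu LBR^\top. \tag{8}$$

Here $\Theta_0$ collects the singular values that are at least $\mu$, and $B=\operatorname{diag}(\sigma_j/\mu)$ collects the other $r$ nonzero ones. By the choice of $\mu$, the trace of $B$ is the integer $e=d-\operatorname{rank}\Theta_0$, and $1\le e<r$.

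Take $P$ from Lemma 4. The matrix $\hat\Theta=\Theta_0+\mu LPR^\top$ has rank $d$, and $\|\hat\Theta\|_F^2=\|\Theta_0\|_F^2+\mu^2e=\omega$. Since $d(d/s-1)=\tau/(2\beta)$, Lemmas 4 and 2 give

$$\ell(\hat\Theta,b)-\frac\beta2\|\hat\Theta\|_F^2\ \ge\ \ell(\Theta,b)-\frac{\mu^2\tau}4-\frac\beta2\omega\ \ge\ \ell(\Theta,b)-\frac\beta2\|C\|_F^2.$$

This proves (3).

For (a), put $x=\tau/(2\beta)$ and $d'=d+\lceil x\rceil$. If $d'\ge t$, the rank constraint is void and $\|\Theta\|_F\le\|C\|_F$ suffices. Otherwise apply (3) at $d'$, and note that $d'/(1+x/d')\ge d'-x\ge d$.

For (b), let $(M,C,b)$ be optimal in (4) at $s=d$. The triple $(M/\kappa,\ C/\sqrt\kappa,\ b_0+(b-b_0)/\kappa)$ is feasible at $s=d/\kappa$. By concavity of $\ell$, it retains at least a fraction $1/\kappa$ of the gain. Now apply (3).

For (c), put $S=(T-U^*)/\beta$. By Lemma 1, $\mathrm{rel}(d)=\ell(M^*S,b)-\operatorname{tr}(DM^*)/(2\beta)$ for some $b$. Since $M^*$ maximizes $\operatorname{tr}(DM)$ over $\mathcal F_d$, it has the form $P_0+LBL^\top$ [17]. Here $P_0$ projects onto the eigenspaces of $D$ above $\lambda_d(D)$, the columns of $L$ are an orthonormal basis of the eigenspace of $\lambda_d(D)$, and $0\preceq B\preceq I$ has trace $e=d-\operatorname{rank}P_0$.

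Replacing $B$ by a rank-$e$ projector gives a rank-$d$ projector $\hat M$ with $\|\hat MS\|_F^2=\operatorname{tr}(DM^*)/\beta^2$. So the penalty is unchanged. If $B=I$ or $\lambda_d(D)=0$, then $\hat MS=M^*S$ and nothing is lost. Otherwise $L^\top S=\mu R^\top$ with $\mu^2=\lambda_d(D)/\beta^2$ and $R^\top R=I$. Lemma 4 then applies with $\Theta_0=P_0S$ and $g_0=\lambda_d(M^*)-\lambda_{d+1}(M^*)$. ∎

For Gaussian or Bernoulli features, $\tau$ grows with $n$, and a variant is useful. Suppose each Hessian is at most $hI+H$ for some $H\succeq0$ of trace at most $\tau'$. In Lemma 3 we have $\sum_l\operatorname{tr}\Sigma_l=2pq$, and we only use $p\le d$. Hence (3), (b) and (c) also hold with $2dh+\tau'$ in place of $\tau$.

### 3.2 The Sample-based Model

The model trained in [11] takes $A(\theta)=\log\frac1t\sum_je^{\theta^\top x_j}$, where the $x_j$ are the rows of $X$. A kernel matrix is handled by factoring it as $K=XX^\top$.

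In this model, $\Psi_b$ normalizes the distribution $\pi_{b,\theta}$ that gives the *atom* $a=(x_j,\mathbf e_c)$ a weight proportional to $e^{\theta^\top a+b_c}$. The Hessian of $\Psi_b$ is the covariance of this distribution. Therefore $\tau\le\rho^2+1$ whenever all $K_{jj}\le\rho^2$.

**Corollary 1** *In the sample-based model with $K_{jj}\le1$, for example with a Gaussian kernel, the convex program overstates the optimal gain by a factor of at most $1+1/(\beta d)$. If $\beta\ge1$, then*

$$\mathrm{opt}(d)\le\mathrm{rel}(d)\le\mathrm{opt}(d+1).$$

The extra dimension is necessary for every $\beta$. Take $k=1$, so that the label terms of the likelihood vanish, and let the rows of $X$ be $\pm\mathbf e_1,\dots,\pm\mathbf e_n$ with $n>d$. In the variables $(M,\Theta,b)$, problem (4) maximizes the jointly concave function

$$\ell(\Theta,b)-\tfrac\beta2\operatorname{tr}(\Theta^\top M^+\Theta),\qquad\operatorname{range}\Theta\subseteq\operatorname{range}M. \tag{9}$$

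Since $A$ is strictly convex, all maximizers have the same feature block of $\Theta$. Symmetry under signed permutations makes this block a multiple of $X$. The multiple is nonzero because the gain is positive. Every maximizer thus has rank at least $n$, and $\mathrm{opt}(d)<\mathrm{rel}(d)$.

## 4 Global Approximation in Polynomial Time

This section concerns the sample-based model with fixed $\rho$ and $\beta$, on which implied constants may depend. We count operations on real numbers, allowing elementary functions and spectral decompositions. Convex programs are solved to the required accuracy by a standard polynomial-time method.

Let $G=\nabla_\Theta\ell(0,b_0)$, with rows $g_i=T_{i:}^\top-\nabla\Psi_{b_0}(0)$. Put $Q=G^\top G$ and $\lambda=\|Q\|$. Because $\nabla_b\ell(0,b_0)=0$, we have the identity

$$\ell(\Theta,b)-\mathrm{opt}(0)=\langle G,\Theta\rangle-\sum_i\mathrm{KL}(\pi_{b_0,0}\,\|\,\pi_{b,\theta_i})-\frac\beta2|b-b_0|^2. \tag{10}$$

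If $\lambda=0$, then $\Theta=0$ is optimal, so assume $\lambda>0$. A step along the leading singular pair of $G$, together with $\nabla^2\Psi_b\preceq\tau I$, shows that

$$\mathrm{opt}(d)-\mathrm{opt}(0)\ge\frac{\lambda}{2(\beta+\tau)}. \tag{11}$$

It is therefore enough to make additive errors small relative to $\lambda$.

### 4.1 Rounding by Rotations

**Algorithm 1** Rounding the convex formulation

> Input: $X,Y,\beta,d$ and a step size $\delta$.
> 1. Maximize (9) over $M\in\mathcal F_{d/\kappa}$, $\Theta$ and $b$.
> 2. If $\operatorname{rank}\Theta\le d$, set $\hat\Theta=\Theta$ and go to step 5.
> 3. Compute the decomposition (8).
> 4. Follow the path of Lemma 4, taking at each step the increment (6) with the smallest value of $F$. At the final projector $P$, set $\hat\Theta=\Theta_0+\mu LPR^\top$.
> 5. Return $d$ leading left singular vectors $Z$ of $\hat\Theta$, the parameters $[W\ \Omega]=Z^\top\hat\Theta$, and $b$.

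**Proposition 1** *With a suitable $\delta$, Algorithm 1 attains gain at least $(1/\kappa-\epsilon)(\mathrm{rel}(d)-\mathrm{opt}(0))$ in time polynomial in $t$, $N$ and $1/\epsilon$.*

*Proof:* The proof of (3) applies to any feasible triple, so step 1 may be solved approximately. We may assume that its output has nonnegative gain. Then (10) gives $\|C\|_F+|b-b_0|=O(\|G\|_F)$.

Both $\mu$ and the Frobenius norms of the matrices in (5) are at most $\|C\|_F$ on the set defining $\Gamma$. The second and third derivatives of $\Psi_b$ are $O(1)$, so $\|\nabla_\Theta\ell\|_F=O(\sqrt t\,\|G\|_F)$ there. Since $\|G\|_F^2\le t\lambda$ and $\lambda=O(t)$, both $\mu^2$ and $\Gamma$ are at most $\mathrm{poly}(t)\lambda$. By (7) and (11), the choice $\delta=\epsilon^2/\mathrm{poly}(t)$ suffices. Step 4 evaluates $F$ at $O(t^3/\delta)$ points. ∎

### 4.2 Subspace Search for Small Dimensions

Algorithm 1 is nearly optimal when $d$ is large. We handle the remaining values of $d$ by searching a short list of subspaces.

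**Theorem 2** *Fix $\rho,\beta,\epsilon>0$. For the sample-based model, a deterministic algorithm finds a feasible solution of (1) with at least $1-\epsilon$ times the optimal gain. Its running time is polynomial in $t$ and $N$, uniformly in $d$.*

If $d\ge(\rho^2+1)/(\beta\epsilon)$, then $\kappa\le1+\epsilon/2$ and Proposition 1 applies. We may therefore treat $d\le N$ as a constant.

A *frame* is an $N\times d$ matrix $V$ with orthonormal columns. For each frame,

$$f(V)=\max_{C,b}\ \ell(CV^\top,b)-\frac\beta2\|C\|_F^2$$

is a concave maximization, and $\mathrm{opt}(d)=\max_Vf(V)$.

Let $\bar g=\frac1t\sum_ig_i$, so that $t|\bar g|^2\le\lambda$. The *test vectors* are the $tk$ atoms, together with $\bar g/|\bar g|$ if $\bar g\ne0$. Their norms are at most $\varrho=\sqrt{\rho^2+1}$. Two frames $V,\tilde V$ are *$\eta$-close* if

$$|(V-\tilde V)^\top a|\le\eta\ \text{ for every test vector }a,\qquad\|V^\top QV-\tilde V^\top Q\tilde V\|\le\eta\lambda.$$

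**Lemma 5** *If $V$ and $\tilde V$ are $\eta$-close and $\eta\le1$, then $f(\tilde V)\ge f(V)-O(\eta\lambda)$.*

*Proof:* Let $\Theta=CV^\top$ and $b$ attain $f(V)$. Their gain is nonnegative, and $\langle G,\Theta\rangle\le\sqrt{d\lambda}\,\|\Theta\|_F$. So both $\|\Theta\|_F^2$ and the sum of divergences in (10) are $O(\lambda)$.

We first control the bias. Put $\zeta=\|\pi_{b,0}-\pi_{b_0,0}\|_1$. Pinsker's inequality and the boundedness of the atoms give, for each $i$,

$$\zeta\le\sqrt{2\,\mathrm{KL}(\pi_{b_0,0}\|\pi_{b,\theta_i})}+O(|\theta_i|).$$

Squaring and summing yields $t\zeta^2=O(\lambda)$. The vector $u=\nabla\Psi_{b_0}(0)-\nabla\Psi_b(0)$ is a combination of atoms whose coefficients have absolute sum $\zeta$. Hence $|u|\le\varrho\zeta$ and $|(V-\tilde V)^\top u|\le\eta\zeta$.

Put $y_i=V^\top(g_i+u)$ and $\tilde y_i=\tilde V^\top(g_i+u)$. Since $g_i+u$ is an atom minus an average of atoms, these vectors are $O(1)$ and $|y_i-\tilde y_i|\le2\eta$. Moreover,

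$$\sum_iy_iy_i^\top=V^\top\big(Q+t\bar gu^\top+tu\bar g^\top+tuu^\top\big)V.$$

The vectors $\sqrt t\,\bar g$ and $\sqrt t\,u$ have norm $O(\sqrt\lambda)$, and their images under $(V-\tilde V)^\top$ have norm $O(\eta\sqrt\lambda)$. Therefore

$$\sum_i\big(|y_i|^2+|\tilde y_i|^2\big)=O(\lambda),\qquad\Big\|\sum_i\big(y_iy_i^\top-\tilde y_i\tilde y_i^\top\big)\Big\|=O(\eta\lambda). \tag{12}$$

For $z\in\mathbb R^d$, let $h(z)=\frac\beta2|z|^2+\Psi_b(Vz)-\Psi_b(0)-\nabla\Psi_b(0)^\top Vz$. Define $\tilde h$ in the same way from $\tilde V$. Maximizing row by row with $b$ fixed gives

$$f(V)=\ell(0,b)+\sum_ih^*(y_i),\qquad f(\tilde V)\ge\ell(0,b)+\sum_i\tilde h^*(\tilde y_i).$$

The Hessian of $h$ is $\beta I$ plus the covariance of $V^\top a$ under $\pi_{b,Vz}$. For $|z|=O(1)$, passing to $\tilde V$ moves each $V^\top a$ by at most $\eta$ and multiplies each probability by $e^{O(\eta)}$. The two Hessians thus differ by $O(\eta)$, and $|h(z)-\tilde h(z)|=O(\eta|z|^2)$. The maximizer defining $h^*(y)$ has norm at most $|y|/\beta$. It follows that $\tilde h^*(\tilde y_i)\ge h^*(\tilde y_i)-O(\eta|\tilde y_i|^2)$, and these errors sum to $O(\eta\lambda)$.

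Finally, $\nabla^2h\succeq\beta I$ and $\nabla^3h=O(1)$, so $\nabla^3h^*=O(1)$. Thus $h^*(y)=\frac12y^\top Hy+\chi(y)$, where $\|H\|\le1/\beta$ and $|\nabla\chi(y)|=O(|y|^2)$. Replacing each $y_i$ by $\tilde y_i$ changes the sum of the quadratic terms by $O(\eta\lambda)$, by (12). It changes the sum of the remainders by $O(\eta)\sum_i(|y_i|^2+|\tilde y_i|^2)=O(\eta\lambda)$. ∎

It remains to cover all frames. The greedy step below is an energy increment argument in the manner of Frieze and Kannan [8].

**Lemma 6** *For fixed $\eta\in(0,1]$, one can construct in polynomial time a list of frames such that every frame is $\eta$-close to a member of the list.*

*Proof:* Round the eigenvalues of $Q$ down to multiples of $\eta\lambda/4$. The resulting matrix $Q_0$ has $J\le4/\eta+1$ eigenspaces. Let $m$ be the number of test vectors, and put

$$\gamma=\frac{\eta}{4J\sqrt d},\qquad q=\lceil2\varrho^2\gamma^{-2}\log(4m)\rceil.$$

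Write $\Pi_E$ for the projector onto a subspace $E$, and $E\ominus S$ for $E\cap S^\perp$.

Fix a frame $V$ and an eigenspace $E$ of $Q_0$. Start from $S=\{0\}$. While some test vector $a$ has $|V^\top\Pi_{E\ominus S}a|>\gamma$, enlarge $S$ by $\Pi_Ea$. Each step adds a new orthonormal direction $z$ with $|V^\top z|>\gamma/\varrho$. Since $\|V\|_F^2=d$, there are at most $d\varrho^2/\gamma^2$ steps.

If $\dim(E\ominus S)<dq$, put $S_E=E$ and $V_E=\Pi_EV$. Otherwise choose $dq$ orthonormal vectors in $E\ominus S$ by a fixed rule, and let $S_E$ be their span together with $S$. Divide them into $d$ groups of size $q$. By Hoeffding's inequality, a normalized random signed sum $z$ of one group has $\Pr(|z^\top a|>\gamma)\le1/(2m)$ for each test vector. Hence there is a frame $Z_E$ in $S_E\ominus S$ with $|Z_E^\top a|\le\sqrt d\,\gamma$ for all test vectors. Put

$$V_E=\Pi_SV+Z_E\big(V^\top\Pi_{E\ominus S}V\big)^{1/2}.$$

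In both cases, $V_E^\top V_E=V^\top\Pi_EV$ and $|(V_E-\Pi_EV)^\top a|\le2\sqrt d\,\gamma$. So $\tilde V=\sum_EV_E$ is a frame with $\tilde V^\top Q_0\tilde V=V^\top Q_0V$, and it is $\eta/2$-close to $V$.

The columns of $\tilde V$ lie in $\bigoplus_ES_E$, which has dimension $O(\log(4m))$. This space is determined by $O(1)$ choices of test vectors, so we can enumerate all candidates without knowing $V$. In each candidate, list a net of frames with mesh $\eta/(4\varrho)$ in the spectral norm, by taking polar factors of the points of a sufficiently fine grid in a Frobenius ball. Such a net has $e^{O(\log(4m))}$ members. Moving from $\tilde V$ to its nearest member adds at most $\eta/2$ to the closeness parameter. ∎

To finish the proof of Theorem 2, evaluate $f$ on the list and return the best solution. By Lemmas 5 and 6, the loss is $O(\eta\lambda)$. By (11), this is at most an $\epsilon$ fraction of the optimal gain when the constant $\eta$ is small enough.

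## 5 Lower Bounds

The examples in this section have centered features and $k=1$.

### 5.1 Tightness of Theorem 1

The excess dimension in Theorem 1(a) has the right order. Take $A(\theta)=|\theta|^2/2$, $n=2d$ and $X^\top X=I$, so that $\tau=2d$. The optimal gain at dimension $d'\le n$ is $d'/(2\beta+2)$. Taking $M$ to be half the projector onto the range of $X$ gives a relaxed gain of $d/(2\beta+1)$. Hence $\mathrm{rel}(d)\le\mathrm{opt}(d')$ requires

$$d'\ge d+\frac{\tau}{4\beta+2}.$$

The strict gap $\mathrm{opt}(d)<\mathrm{rel}(d)$ persists under small changes of $X$. The eigengap assumption therefore fails on an open set of data.

A non-Gaussian family shows that the constant in $\kappa$ is exact.

**Proposition 2** *For every $c<1/2$, both (3) and Theorem 1(b) fail on some instance if $\kappa$ is replaced by $1+c\tau/(\beta d)$.*

*Proof:* Since (3) implies (b) for any $\kappa\ge1$, it suffices to violate (b). Fix a positive integer $a$, let $n=2d$ be large, and put $\mu=n^{1/4}$. Let $u_1,\dots,u_t$ be the vectors of $n^5$ independent uniformly random orthonormal bases of $\mathbb R^n$, together with their negatives. Define

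$$\zeta(\theta)=\log\sum_je^{u_j^\top\theta},\qquad\psi(y)=\log\big(1+e^{a(y-\mu/2)}\big),\qquad A(\theta)=\psi(\zeta(\theta))+\frac{|\theta|^2}{2n}.$$

Up to a constant, $A$ is the log normalization function of a positive density. To obtain it, mix a point mass at 0 with a sum of $a$ independent draws from the $u_j$, and convolve with $\mathcal N(0,I/n)$. Since $|\nabla\zeta|\le1$ and $\operatorname{tr}\nabla^2\zeta\le1$, we have $\tau\le a^2/4+a+1$.

We claim that, with probability tending to one as $n\to\infty$,

$$\gamma:=\min_P\frac1t\sum_i\big[A(\mu Pu_i)-A(\mu u_i/2)\big]\ge(1-o(1))\frac{a^2\mu^2}{16n}, \tag{13}$$

where $P$ ranges over rank-$d$ projectors on $\mathbb R^n$.

The quadratic part of $A$ contributes a nonnegative amount, because $|Pu_i|^2$ averages to $1/2$. With probability at least $1-t^2e^{-n/8}$, all $i\ne j$ satisfy $u_i^\top u_j\le1/2$. In that case $\zeta(\mu u_i/2)\le\mu/2+te^{-\mu/4}$. Also $\zeta(\mu Pu_i)\ge\mu/2+\mu y_i$, where the numbers $y_i=u_i^\top Pu_i-\frac12$ sum to zero. From $\psi(\mu/2+z)=\log2+az/2+\log\cosh(az/2)$ we obtain

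$$\gamma\ge\min_P\frac1t\sum_i\log\cosh(a\mu y_i/2)-ate^{-\mu/4}.$$

For fixed $P$, the variable $y_i+\frac12$ has distribution $\mathrm{Beta}(n/4,n/4)$. Thus $\mathbb Ey_i^2=1/(2n+4)$ and $\mathbb Ey_i^4=O(n^{-2})$. Since $\log\cosh z\ge z^2/2-z^4/12$, each summand has mean at least $(1-o(1))a^2\mu^2/(16n)$.

The summands are bounded by $a\mu$ and are $a\mu$-Lipschitz in $P$. By Hoeffding's inequality over the independent bases, their average deviates from its mean by more than $1/n$ with probability $e^{-\Omega(n^{5/2})}$. A union bound over an $n^{-2}$-net of projectors, of size $e^{O(n^2\log n)}$, proves (13).

Fix vectors satisfying (13), and let $X_0$ have rows $u_i$, so that $X_0^\top X_0=(t/n)I$. Take $X=\beta\mu X_0$ and let $\beta\to\infty$. The objective of (1) is

$$\beta\Big(\mu\langle X_0,\Theta\rangle-\tfrac12\|\Theta\|_F^2\Big)-\sum_iA(\theta_i).$$

Over matrices of rank at most $d$, the expression in parentheses has maximum $\mu^2t/4$, attained exactly at the matrices $\mu X_0P$. Since $A\ge0$, maximizers of (1) approach this compact set. Hence

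$$\mathrm{opt}(d)=\frac{\beta\mu^2t}4-\min_P\sum_iA(\mu Pu_i)+o(1).$$

In (9), take $\Theta=\mu X_0/2$ and let $M$ be half the projector onto the range of $X_0$. This gives $\mathrm{rel}(d)\ge\beta\mu^2t/4-\sum_iA(\mu u_i/2)$. Therefore

$$\liminf_{\beta\to\infty}\ \frac{\beta d}\tau\cdot\frac{\mathrm{rel}(d)-\mathrm{opt}(d)}{\mathrm{opt}(d)-\mathrm{opt}(0)}\ \ge\ \frac{2n\gamma}{\tau\mu^2}\ \ge\ (1-o(1))\frac{a^2/8}{a^2/4+a+1}.$$

The right side exceeds $c$ when first $a$ and then $n$ are large enough. ∎

### 5.2 Hardness of Exact Optimization

The last result shows that, unless P = NP, Theorem 2 cannot be made polynomial in $1/\epsilon$. It also rules out any efficiently solvable formulation that is exact on all data.

**Proposition 3** *For every fixed rational $\beta>0$, it is NP-hard to approximate the optimal gain of the sample-based model within relative error $n^{-17}$, even when $d=1$ and $\rho\le1$.*

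*Proof:* Computing the independence number $\alpha$ of a cubic graph with $n$ vertices and edge set $\mathcal E$ is NP-hard [9, GT20]. Such a graph has $\alpha\le n/2$. The Motzkin–Straus theorem [16] states that

$$z(v)=n\Big(\sum_iv_i^4+2\sum_{ij\in\mathcal E}v_i^2v_j^2\Big)$$

has minimum $n/\alpha$ over unit vectors $v$. In particular $z(v)\ge2$.

Put $\varepsilon=n^{-2}$. Take as data the four points $\varepsilon(\pm\mathbf e_i\pm\mathbf e_j)$ for each edge, together with $6n$ zero vectors, so that $t=12n$. For a uniformly chosen data point $x$, the variable $y=v^\top x$ is symmetric. It has $\mathbb Ey^2=\sigma^2:=\varepsilon^2/n$ and $\mathbb Ey^4=z\sigma^4$, where $z=z(v)$. For $|c|=O(\varepsilon)$, the cumulant expansion gives

$$A(cv)=\frac{\sigma^2c^2}2+\frac{(z-3)\sigma^4c^4}{24}+O(\varepsilon^{12}).$$

If the rows of $\Theta$ are multiples of $v$, each row contributes $\max_c\,[cy-A(cv)-\beta c^2/2]$ to the gain. The maximizer has $|c|\le|y|/\beta=O(\varepsilon)$. Stationarity then gives $c=y/\beta'+O(\varepsilon^7)$, where $\beta'=\beta+\sigma^2$. Uniformly in $v$, the gain per observation is therefore

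$$\frac{\sigma^2}{2\beta'}-\frac{\sigma^8\,z(z-3)}{24\beta'^4}+O(n^{-24}).$$

The function $z(z-3)$ has slope at least 1 for $z\ge2$. Up to the error term, the optimum is thus obtained at $z=n/\alpha$. Distinct values of $\alpha$ give optima that differ by $\Omega(\sigma^8/n)=\Omega(n^{-21})$. The gain per observation is $\Theta(n^{-5})$, so an estimate with relative error $n^{-17}$ determines $\alpha$ for large $n$. ∎

## 6 Conclusions

Without any eigengap, the convex formulation of SEPCA is exact up to $\lceil\tau/(2\beta)\rceil$ additional dimensions. At the original dimension it is accurate within the factor $1+\tau/(2\beta d)$, whose constant is optimal. With a bounded kernel and fixed regularization, the problem has a polynomial-time approximation scheme, although solving it exactly is NP-hard. The exponent of that scheme grows quickly with $1/\epsilon$ and $1/\beta$, and we have not tested the algorithms numerically. For large $\beta$, our upper and lower bounds on the number of additional dimensions still differ by a factor of about two.
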